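# A $(\log k)^{1/2+o(1)}$-Approximation for Undirected All-or-Nothing Flow without Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of the All-or-Nothing Flow problem (ANF) consists of an undirected $n$-vertex graph with integer edge capacities and $k$ terminal pairs. We must choose as many pairs as possible and send one unit of splittable flow for each of them, within the capacities. The best known approximation ratio is $O(\log^2 k)$. Andrews, Chuzhoy, Khanna and Zhang ruled out a ratio of $\log^{1/2-\varepsilon}n$, unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$.

We show that their exponent is the right one. We give a randomized $\sqrt{\log k}\,(\log\log k)^{O(1)}$-approximation algorithm that exceeds no capacity. The guarantee is relative to the multicommodity flow relaxation, so it also determines the exponent of the integrality gap.

The same ratio holds for maximizing the total routed demand when the demands are arbitrary but no larger than the smallest capacity. For such demands with arbitrary profits, we obtain the ratio $(\log k)^{3/2+o(1)}$.

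## 1 Introduction

In the *all-or-nothing flow* (ANF) problem we have an undirected graph $G$ with edge capacities, and pairs $(s_1,t_1),\dots,(s_k,t_k)$ with demands $r_1,\dots,r_k$. A set of pairs is *routable* if some multicommodity flow within the capacities sends the full demand of each of them. We seek a routable set of largest total demand. Throughout, **every demand is at most 1 and every capacity is at least 1**. In the standard version all demands equal 1.

The multicommodity flow relaxation assigns values $x_P\ge0$ to paths joining the pairs, with total at most 1 for each pair. If $r_P$ is the demand of the pair served by $P$, then $P$ carries $w_P=r_Px_P$ units of flow. These flows must respect the capacities. The value of the solution is $F=\sum_Pw_P\le k$.

Chekuri, Khanna and Shepherd [9] introduced ANF as a relaxation of the edge-disjoint paths problem (EDP). It isolates the difficulty of selecting the pairs from that of finding integral paths. They obtained an $O(\log^2k)$-approximation for the standard version [10], and an $O(\log^3k)$-approximation for arbitrary profits and demands [9, 10]. Andrews, Chuzhoy, Khanna and Zhang [4] showed that the standard version has no $\log^{1/2-\varepsilon}n$-approximation unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. They proved the same lower bound on the integrality gap.

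Bansal, Jambulapati and Saranurak [7] recently recorded $O(\log^2k)$ as the best known ratio and asked whether $\log^{1+o(1)}k$ is attainable. Their question arises from improved expander decompositions (see also [1]), whose overhead is necessarily logarithmic.

Capacity violations can change a routing problem considerably. For example, EDP has a polylogarithmic approximation with congestion 2 [13], but is almost polynomially hard with congestion 1 under standard assumptions [12]. We allow no violation, however small.

**Our results:** We match the exponent of [4]. Logarithms are to base 2.

**Theorem 1** *There is a randomized algorithm, running in expected polynomial time, that converts any fractional solution of value $F$ into a routable set of expected total demand*
$$\Omega\left(\frac{F}{\sqrt{\log (F+4)}\,(\log\log (F+4))^{O(1)}}\right).$$
*In particular, undirected ANF with demands at most the smallest capacity has a $\sqrt{\log k}\,(\log\log k)^{O(1)}$-approximation without congestion.*

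This answers the question of [7], for randomized algorithms, with a smaller exponent. Together with [4], it shows that the worst-case integrality gap is $(\log k)^{1/2\pm o(1)}$. Under the complexity assumption above, no efficient algorithm has a better exponent.

**Corollary 1** *Under the same assumption on the demands, the version with arbitrary nonnegative profits has a randomized $(\log k)^{3/2}(\log\log k)^{O(1)}$-approximation without congestion.*

We do not know whether the exponent in Corollary 1 is optimal.

**Overview of Techniques:** The following heuristic explains the exponent. Sample each path with probability $px_P$, as in randomized rounding [19]. A fraction of about $p^2$ of the edges then carries two paths. A detour around such an edge should cost the flow-cut gap, which is logarithmic. This suggests $p\approx1/\sqrt{\log k}$.

The main obstacle is that sampled paths fill their edges completely. A detour of logarithmic length meets about $p\log k\gg1$ full edges, and making room on each of them requires another detour. This process diverges. We instead show that the unused capacity approximates the original graph on every cut, after the cut has been smoothed by a local majority vote. We then apply the flow-cut theorem just once, to all detours together.

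This argument needs a graph in which small sets expand, and we obtain one by contraction. Contraction normally multiplies the congestion, so we replace the contracted sets by constraints that guarantee congestion exactly 1. The argument also needs concentration on all cuts when entire paths are sampled. For this we shorten the paths and use a matrix martingale.

Several ingredients come from earlier work. Contracting well-linked sets is due to Andrews [3] and Chuzhoy [11]. Lemma 2(a) is the usual well-linked decomposition [10, 18], and Lemma 2(b) is a polynomial-time variant of Chuzhoy's sparsifier [11]. Grouping along trees, and using 2-edge-connectivity to avoid congestion, come from [9]. The random walk argument in Lemma 4 follows [5, 16]. The comparison with a cut-dominated quadratic form in Lemma 6 is in the spirit of [2].

**Organization:** Section 2 reduces the problem to expanding instances. Section 3 rounds these instances and proves Theorem 1 and Corollary 1.

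## 2 The Contraction

We halve $x$, round the capacities down, cap them at $k$, and use parallel edges. Thus all capacities are 1. We may assume that the paths are simple and polynomially many.

For a weighted graph $Y$, let $Y(A)$ be the weight of the edges leaving the vertex set $A$. We also write $Y(f)$, where $f$ is the indicator function of $A$. An inequality between graphs means that the inequality holds on every cut.

We use the following known results.

* **Flow-cut theorem** [6, 15]. If a demand graph $J$ with at most $h$ pairs, $h\ge2$, requires congestion at least $\rho$ in an undirected network $H$, then one can efficiently find a cut with $J(A)>0$ and $J(A)\ge\Omega(\rho/\log h)H(A)$.
* **Decomposition trees** [14]. For a connected graph $\Gamma$ on at most $N$ vertices, one can efficiently build a rooted tree $T$ of height $O(\log N)$ whose leaves are the vertices, with the following property. Identify each node $S$ with its set of leaves, and give the edge above $S$ capacity $\Gamma(S)$. Every demand routable in $T$ is routable in $\Gamma$ with congestion $O(\log^2N\log\log N)$. We suppress nodes with one child.
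* **Tree packing** [17]. A 6-edge-connected multigraph has three edge-disjoint spanning trees.
* **Lieb's inequality**, in the form of [20]. For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$.

**Parameters.** In the following definitions, replace $F$ by a sufficiently large constant if it is smaller.

| Parameter | Role |
|---|---|
| $N=(2F)^{b}$, with $b=O(\log\log F)$ from Lemma 2; $\lambda=\log N$ | size of a contracted graph |
| $D=\lambda^2$, $q=\lambda^3$ | bounds on the number of ancestors in $T$ and on its congestion |
| $U=\lambda^{24}$, $K=4\log U+20$ | scale and quality of expansion |
| $\kappa=c_0\log^2U$, $B=60\kappa$ | router congestion and group weight |
| $t=2\lceil 8K^2\ln U\rceil$ | length of random walks |
| $L=\lambda^8$, $\epsilon=\lambda^{-11}$ | path shortening |
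| $p=\lambda^{-1/2}(\log\lambda)^{-c_1}$ | sampling rate |

Here $c_0$ is a large constant, and the constant $c_1$ is chosen last. We may assume $p\ge1/\lambda$. We write $X\lesssim Y$ if $X\le(\log\lambda)^{O(1)}Y$, with an absolute exponent that does not depend on $c_1$.

### 2.1 Routers

Each path $P$ has a *stub* of weight $w_P$ at each end. The *ports* of a vertex set $C$ are the stubs in $C$ and the edges leaving $C$, the latter having weight 1. Each port is attached to a vertex of $C$. Let $W(C)$ be their total weight.

We call $C$ a *router* if $G[C]$ is connected and can simultaneously route $w(a)w(a')/W(C)$ units between every two ports $a,a'$ with congestion $\kappa$. A connected set with $W(C)\le\kappa$ is a router. Routing through a random intermediate port shows that, in a router,

$$\text{a demand with total at most }\eta w(a)\text{ at each port }a\text{ needs congestion at most }2\eta\kappa.\tag{1}$$

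We use the standard *tree partition*. A tree with edge weights in $[0,\beta]$ and total weight at least $\beta$ splits into edge-disjoint subtrees with weights in $[\beta,3\beta]$. To find them, take a deepest vertex whose subtree weighs at least $\beta$, and remove child branches of total weight in $[\beta,2\beta]$. Repeat while the remaining weight exceeds $3\beta$.

**Lemma 2** *In expected polynomial time, a vertex set $R$ can be partitioned into routers so that the number of edges between different parts is*

*(a) at most $W(R)/8$, if $W(R)\le U^2$;*

*(b) at most $N/2$, if $W(R)\le2F$.*

**Proof:** We split disconnected parts into components and keep parts that are routers. Consider a connected part $C$ that is not a router, and put $W=W(C)>\kappa$.

Hang the ports as weighted pendant edges on a spanning tree of $G[C]$ and apply the tree partition with $\beta=1$. Move the weight of each subtree to one of its vertices in $C$. This gives weights $w'$ on at most $W$ vertices. Their product demand needs congestion more than $\kappa-3$.

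For $A\subseteq C$, let $c(A)$ count the edges between $A$ and $C\setminus A$. At most $c(A)$ subtrees cross this cut, so
$$W(A)\le w'(A)+4c(A).\tag{2}$$

(a) The flow-cut theorem gives $A$ with $w'(A)\le W/2$ and $1\le c(A)\le\eta w'(A)$, where $\eta=O(\log U)/\kappa$. Split $C$ along this cut. By (2), $W(A)\le3W/4$ and $W(C\setminus A)\le W-w'(A)/2$. The latter implies $W(A)\ge w'(A)/2$.

Charge the new cut edges to the ports of $A$, at rate at most $2\eta$ per unit weight. A stub or an end of an edge is charged $O(\log U)$ times. For large $c_0$ its total rate is at most $1/10$. The number $m$ of cut edges therefore satisfies $m\le(W(R)+2m)/10$, which gives (a).

(b) We split $C$ without increasing the sum of $W(\cdot)^b$ over the parts. By duality there are edge lengths on $G[C]$, of total $W/100$, such that
$$\sum_{\{u,v\}}\frac{w'(u)w'(v)}{W}\operatorname{dist}(u,v)\ge4W.$$

Suppose first that some ball $Z$ of radius 3 has $w'(Z)\ge W/2$. The triangle inequality gives $\sum_uw'(u)\operatorname{dist}(u,Z)\ge W$. Integrating over $\rho\geq 0$, we find a set $A=\{u:\operatorname{dist}(u,Z)>\rho\}$ with $0<w'(A)\le W/2$ and $c(A)\le w'(A)/100$. By (2),
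$$W(A)^2+W(C\setminus A)^2\le(1.04w'(A))^2+(W-0.96w'(A))^2\le W^2 .$$
This suffices for every $b\ge2$.

Otherwise all balls of radius 3 have $w'<W/2$. We cover $C$ as follows.

1. For some $\rho\in[0,1]$, the vertices at distance more than $\rho$ from the support of $w'$ form a set with $c\le W/100$. Take this set.
2. As in [8], choose a uniform radius in $[1,2]$ and a random order of the support. Assign each vertex to the first support vertex within that radius, if there is one, and take the resulting classes. The $j$th closest center to an edge cuts it with probability at most its length divided by $j$. After an expected constant number of trials, the classes have total boundary $O(W\log W)$.
3. Replace each class having $c>W/100$ by a ball around its center, of radius in $[2,3]$, having $c\le W/100$.

Since $c(A\setminus A')+c(A'\setminus A)\le c(A)+c(A')$, the overlap of two sets can be removed from one of them without increasing its boundary. We thus obtain a partition. By (2), its parts have port weights at most $0.54W$, and these sum to $O(W\log F)$. Their $b$th powers sum to at most $W^b$ for a suitable $b=O(\log\log F)$.

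In the end, every part incident to a cut edge has port weight at least 1. Twice the number of cut edges is therefore at most $(2F)^b$. □

### 2.2 Groups

The next lemma gives constraints under which a router can be used without congestion.

**Lemma 3** *For a router $C$ one can efficiently find sets of ports, called groups, with the following properties. Each group has weight at most $3B$, and each port lies in between one and nine groups. A demand between ports can be routed in $G[C]$ with congestion 1 provided that, for every group, the pairs with a port in that group have total demand at most 1.*

**Proof:** If $W(C)\le B$, use a single group. Assume $W(C)>B$. Since $C$ is a router, every cut of $G[C]$ with at most two edges has a side whose ports weigh at most $4\kappa$.

*Three trees.* Double the bridges of $G[C]$, obtaining a 2-edge-connected graph $G_2$. Call a vertex set *thin* if exactly two edges of $G_2$ leave it and the ports of $C$ in it weigh at most $4\kappa$.

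If two thin sets intersect or are adjacent, their union has weight at most $8\kappa$ and, by submodularity, boundary two. Its complement weighs more than $4\kappa$, so the union is thin. The maximal thin sets, called *pieces*, are therefore disjoint and nonadjacent. Each is connected. The *edges of a piece* are those with an end in it.

Replace each piece and its two boundary edges by a single edge, possibly a loop. The resulting graph $G_3$ is 3-edge-connected or has one vertex. Indeed, a smaller cut would give a thin set containing a vertex outside all pieces. Applying tree packing after doubling $G_3$, we obtain spanning trees $T_1,T_2,T_3$ of $G_3$ with no edge in all three.

*The groups.* In each $T_i$ we let edges *carry* ports:

* A port at a vertex of $G_3$ is carried by a new pendant edge there.
* The ports of a piece are all carried by each of two new pendant edges, one at each end of the edge representing the piece. They are also carried by that edge itself if it lies in $T_i$.

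The weight of an edge is that of the ports it carries. Partition each augmented tree into subtrees $Z$ of weight $w(Z)\in[B,3B]$. The ports carried by $Z$ form a group.

*The routing.* Add a hub vertex to $G_2$. For a demand pair $\{a,a'\}$ define capacities as follows. Each subtree $Z$ whose group contains $a$ or $a'$ contributes $1/3$ to each of its edges in $G_3$. For each occurrence of a port $z$ on an edge of $Z$, it also contributes a link of capacity $w(z)/(3w(Z))$ to the hub, from an end of that edge in $G_3$. The edges of a piece receive the capacity of the edge representing it, except that they receive $2/3$ if the piece contains $a$ or $a'$.

A vertex of $G_3$ with a pendant edge carrying $a$ can send $1/3$ to the hub through each tree, hence one unit in total. If $a$ lies in a piece, this holds for both ends of the piece, and separating $a$ from both ends costs at least $4/3$. So $a$ has connectivity at least 1 to the hub, and so does $a'$. There is therefore a unit flow from $a$ to $a'$. Scale it by the demand of the pair and sum over all pairs.

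An edge outside the pieces lies in at most two trees, so its load is at most $2/3$. Now consider a piece, and let $y\le1$ be the demand of the pairs with a port in it. Its edges have load at most $\frac23y+2\cdot\frac13(1-y)=\frac23$.

The hub links belonging to a port $z$ carry at most $3w(z)/B$ in total. We replace each passage through the hub by a flow in $G[C]$. Moving from the links to their ports adds load at most $12\kappa/B$ on the edges of a piece. Connecting those ports adds at most $6\kappa/B$, by (1). Every edge other than a bridge thus has load at most $2/3+3/10<1$.

Finally, shorten all flow paths to simple paths in $G[C]$. One side of each bridge lies within a piece, and only pairs with a port in that piece now use the bridge. These ports share a group, so the load is at most 1. □

Given a partition into routers, let $\Gamma=(V,E)$ be the graph obtained by contracting them and deleting loops. A *route* for $P$ is a walk in $\Gamma$ between the images of its ends. It *meets* a group if the group contains an edge of the walk or a stub of $P$. Shortening routes to simple paths and applying Lemma 3 in every router gives the following.

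**Corollary 2** *Suppose that paths serving distinct pairs are given random routes, and that every group $X$ has load $\sum_Pr_P\Pr[\text{the route of }P\text{ meets }X]\le1$. Then these pairs are routable in $G$.*

### 2.3 The Final Instances

A path is *internal* if its ends lie in the same router. Degrees and volumes refer to $\Gamma$. The lazy walk stays put with probability $1/2$ and otherwise follows a uniformly random incident edge. Let $\mu_u$ be its distribution after $t$ steps from $u$.

An instance is *expanding* if it has value at least 1 and no internal paths, and $\Gamma$ is connected, has at most $N$ vertices, and satisfies the following for a decomposition tree $T$.

**P-1.** $\mu_u(v)\le\deg(v)/U$ for all $u,v$.

**P-2.** For every non-root node $S$ of $T$, either $\Gamma(S)\ge U$, or one side of the cut has volume at most $K\Gamma(S)$.

**Lemma 4** *In expected polynomial time we can find vertex-disjoint subgraphs of $G$, each with a partition into routers and a subset of the paths lying in it, of total value at least $F/6$. Each of these instances is expanding or has only internal paths. Stubs of discarded paths may remain as unused ports.*

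**Proof:** Treat each component separately, starting from Lemma 2(b). Call $A\subseteq V$ *reducible* if $1\le\Gamma(A)\le4U$ and both sides have volume at least $K\Gamma(A)$.

*Finding a reducible set.* Suppose $|E|>4U$. A violation of P-2 is itself a reducible set. Suppose that P-1 fails. Let $M$ be the lazy walk operator, and use the inner product weighted by degrees. The spectrum of $M$ lies in $[0,1]$.

The ratio $\mu_u(v)/\deg(v)$ is the inner product of the densities, relative to the degrees, of the walks from $u$ and $v$ at time $t/2$. One of these densities therefore has squared norm greater than $1/U$. Its squared norm was initially at most 1 and never increases. Hence some earlier density $h$ satisfies $\|h\|^2>1/U$ and $\|Mh\|^2\ge(1-\frac1{8K^2})\|h\|^2$. Consequently
$$\sum_{uv\in E}(h(u)-h(v))^2\le2(\|h\|^2-\|Mh\|^2)\le\frac{\|h\|^2}{4K^2}.$$

Put $g=\max(h-\|h\|^2/4,\,0)$. Since $\sum_v\deg(v)h(v)=1$, the support of $g$ has volume at most $4U$, and $\|g\|^2\ge\|h\|^2/2$. Cauchy–Schwarz gives $\sum_{uv\in E}|g(u)^2-g(v)^2|\le\|g\|^2/K$. So some nonempty level set $A$ of $g$ has $\Gamma(A)\le\operatorname{vol}(A)/K$. It is reducible because the total volume exceeds $8U$.

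*Using it.* Let $u=\Gamma(A)$, and name the sides so that $A$ has the smaller stub weight $\tau$.

* If $\tau<Ku$, repartition the union of the routers in $A$ by Lemma 2(a). Its port weight is below $(K+1)u\le U^2$. The number of edges of $\Gamma$ inside it falls from at least $(K-1)u/2$ to at most $(K+1)u/8$.
* If $\tau\ge Ku$, delete the cut edges and the paths using them, and start afresh in each component.

We repeat while $|E|>4U$ and P-1 or P-2 fails. This takes polynomially many steps.

A deletion loses value at most $\min(4U,\tau/K)$, which we charge to the stubs of $A$. For a fixed stub, $\tau$ at least halves between charges and is always at least $K$. Its total charge per unit weight is thus at most $(\log U+5)/K=1/4$. The stubs weigh $2F$, so we lose at most $F/2$.

*Finishing.* In each remaining instance keep either the internal paths or the others, whichever have more value. In the second case the component is not a single router, so the value kept is at least $\kappa/4\ge1$. If $|E|>4U$, the instance is expanding. Otherwise its value $v$ is at most $4U$. Apply Lemma 2(a) to the whole component, using only the remaining stubs. At most $v/4$ edges are cut, so internal paths of value at least $3v/4$ remain. Altogether we keep at least $3F/16$. □

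An instance with only internal paths is easy to round. Sample each path independently with probability $px_P$. Discard it if another path of its pair is sampled, or if in some group containing one of its stubs the other sampled paths have total demand above $1/2$. By Markov's inequality, a sampled path is discarded with probability $O(pB)\le1/2$. In each group the survivors have total demand at most 1, so Corollary 2 applies.

## 3 The Rounding

Fix an expanding instance. Replace each path by a simple path in $\Gamma$ contained in its image. A *site* $a$ of $P$ is a visit of $P$ to a vertex $u_a$. Its two *ports* are the edges or stubs through which $P$ enters and leaves $u_a$. At least one of them is an edge. We put $r_a=r_P$ and $w_a=w_P$.

### 3.1 Construction

**Probes.** Call an ancestor $S$ of a leaf $u$ of $T$, possibly $u$ itself, *likely* if $\Pr_{v\sim\mu_u}[\operatorname{lca}(u,v)=S]\ge1/(2D)$. The *probe* from $u$ is the $t$-step lazy walk, conditioned on the least common ancestor of its ends being likely. This event has probability at least $1/2$.

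Let $\nu_u$ be the distribution of the end of the probe. Then $\nu_u(v)\le2\deg(v)/U$ by P-1. The definition of likely ancestors also gives
$$\nu_u(v)\le\frac{4D\deg(v)}U\sum_{S\ni v}\ \Pr_{v'\sim\nu_u}[\operatorname{lca}(u,v')=S].\tag{3}$$
By stationarity of the degree measure,
$$\sum_u\deg(u)\nu_u(v)\le2\deg(v),\qquad\sum_u\deg(u)\Pr[\text{the probe from }u\text{ uses }e]\le2t.\tag{4}$$

Let $[u,u']$ be the expectation of the one-edge graph $vv'$, for independent $v\sim\nu_u$ and $v'\sim\nu_{u'}$. These graphs satisfy the triangle inequality on every cut. Write $[e]=[u,u']$ for an edge $e=uu'$. For a site $a$, write $[a]$ for the sum of $[e]$ over its edge ports.

With $\Delta_u(f)=\Pr_{v\sim\nu_u}[f(v)\ne f(u)]$, we have
$$[u,u'](f)\le|f(u)-f(u')|+\Delta_u(f)+\Delta_{u'}(f),\qquad\sum_u\deg(u)\Delta_u(f)\le2t\,\Gamma(f).\tag{5}$$

**Influence.** We need to measure how much one site can obstruct another. Give each object a mass $m$ and a location in $V$.

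| Object | Mass | Location |
|---|---|---|
| vertex $u$ | $\deg(u)$ | $u$ |
| edge | 1 | a fixed end |
| group | 1 | its router |
| site $a$ | $w_a$ | $u_a$ |

A function on $V$ is evaluated at an object through its location. A nonnegative matrix $Q$ between two kinds of objects is *local* if, for all $x$, $y$ and $f:V\to\{0,1\}$,
$$\sum_{y}Q(x,y)m(y)\lesssim1,\qquad\sum_xm(x)Q(x,y)\lesssim1,$$
$$\sum_{x,y}m(x)m(y)Q(x,y)|f(x)-f(y)|\lesssim\Gamma(f).$$
Sums and transposes of local matrices are local. By the triangle inequality, so is the product $\sum_yQ(x,y)m(y)Q'(y,z)$.

Let $\phi(u,X)$ be the probability that the probe from $u$ uses an edge of the group $X$. A probe meets at most $18t$ groups, and a group has at most $3B$ edges. By (4), both $\phi(u,X)$ and $\nu_u(v)/\deg(v)$ are local. So are the incidence matrices
$$\frac{\mathbf 1[u=u_a]}{\deg(u)},\quad\frac{\mathbf 1[u\in e]}{\deg(u)},\quad\mathbf 1[e\in X],\quad\mathbf 1[e\text{ is a port of }a],\quad\mathbf 1[X\text{ contains a port of }a].$$
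Here we use that the sites at $u$ have mass at most $\deg(u)$, those with port $e$ have mass at most 2, and those with a port in $X$ have mass at most $6B$.

It follows that these four matrices are local:
$$\begin{aligned}
\sigma(a,X)&=\mathbf 1[X\text{ contains a port of }a]+\phi(u_a,X),\\
\psi(a,u)&=\sum_X\sigma(a,X)\phi(u,X),\\
\chi(a,a')&=\sum_X\sigma(a,X)\sigma(a',X)+\sum_v\psi(a,v)\nu_{u_{a'}}(v),\\
I(a,e)&=\sum_{X\ni e}\sigma(a,X)+\sum_{u\in e}\psi(a,u)+\sum_{a':\,e\text{ is a port of }a'}\chi(a,a')w_{a'} .
\end{aligned}$$
They measure the influence of a site on a group, a probe, another site and an edge, respectively. Note that $I(a,e)\ge1$ when $e$ is a port of $a$. For a set $\mathcal A$ of sites put $\sigma(\mathcal A,X)=\sum_{a\in\mathcal A}r_a\sigma(a,X)$, and similarly for $\psi$, $\chi$ and $I$.

**Shortening the paths.** From each path $P$ we retain a set $\mathcal A_P$ of sites that includes both end sites. A *skip* is a pair of successive retained sites that are not adjacent on $P$. Define
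$$Y_P=\sum_{a\in\mathcal A_P}\sum_eI(a,e)[e],\qquad Z_P=\sum_{\text{skips }(a,a')}[u_a,u_{a'}].$$
For every choice of retained sites, locality and (5) give
$$\sum_{a\in\mathcal A_P}[a]\le Y_P,\qquad\sum_Pw_PY_P\lesssim\sum_e[e]\lesssim\Gamma.\tag{6}$$

**Lemma 5** *The sets $\mathcal A_P$ can be chosen at random, efficiently and independently for different paths, so that*

*(a) $Y_P(S)+Z_P(S)\le\epsilon\Gamma(S)$ always holds, for every path $P$ and node $S$ of $T$;*

*(b) $\sum_Pw_P\,\mathbb EZ_P\le p^2\Gamma$.*

**Proof:** For a site $a$ and an edge $e=uu'$, draw $v\sim\nu_u$ and $v'\sim\nu_{u'}$ independently. Let $\tau(a,e)$ be the subtree of $T$ spanned by $u_a,u,u',v,v'$. It has at most $5D$ nodes. Put
$$\pi_a(S)=\sum_eI(a,e)\Pr[S\in\tau(a,e)].$$
Define $\pi'_a(S)$ in the same way, with the edge above $S$ in place of the node $S$. Then
$$\Delta_{u_a}(S)\le\pi'_a(S)\le\pi_a(S)\lesssim1.$$
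The edge above $S$ lies in $\tau(a,e)$ exactly when $S$ separates the five leaves. Locality of $I$ and (5) therefore give
$$\sum_aw_a\pi'_a(S)\lesssim\Gamma(S).\tag{7}$$

Start with all sites of $P$, and process each node $S$ once. Suppose the currently retained sites have total $\pi_a(S)$ greater than $5L$. Take the shortest prefix and the shortest suffix of total at least $L$. Each has total at most $2L$, so they are disjoint. Pick one site from each, with probability proportional to $\pi_a(S)$, and erase all sites strictly between the two.

After all nodes are processed, suppose two skips have intersecting paths in $T$. Merge them, by erasing everything strictly between the start of the first and the end of the second. The new tree path lies in the union of the old ones. Repeat until the tree paths of the skips are disjoint. We now have
$$\sum_{a\in\mathcal A_P}\pi_a(S)\le5L\quad\text{for every node }S.\tag{8}$$

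(a) Suppose $\Gamma(S)\ge U$. By (8), $Y_P(S)\le5L$. At most one skip crosses $S$, and a site is an end of at most two skips. So (5) gives $Z_P(S)\le1+10L$. The sum is at most $\epsilon U$.

Otherwise, by P-2, one side $S^*$ has volume at most $K\Gamma(S)$. By (3) and (8), every vertex $v$ satisfies
$$\sum_{a\in\mathcal A_P}\sum_eI(a,e)\sum_{u\in e}\nu_u(v)\le\frac{8D\deg(v)}U\sum_{S'\ni v}\sum_{a\in\mathcal A_P}\pi_a(S')\le\frac{40D^2L}U\deg(v).$$
Since $[u,u'](S)\le\nu_u(S^*)+\nu_{u'}(S^*)$, summing over $v\in S^*$ gives
$$Y_P(S)+Z_P(S)\le\frac{120KD^2L}{U}\Gamma(S)\le\epsilon\Gamma(S).$$

(b) When $S'$ is processed, site $a$ is picked with probability at most $\pi_a(S')/L$. The tree path of the resulting skip lies in the union of the paths from its ends to $S'$. Merging creates no new ends and uses no new tree edges. Hence, by (5),
$$\mathbb EZ_P(S)\le\frac1L\sum_{a\in P}\sum_{S'}\pi_a(S')\Big(\mathbf 1[\text{the }u_a\text{–}S'\text{ path uses the edge above }S]+\pi'_a(S)\Big).$$
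Each $\tau(a,e)$ is connected, contains $u_a$, and has at most $5D$ nodes. The inner sum is therefore $\lesssim D\pi'_a(S)$.

By (7), $\sum_Pw_P\mathbb EZ_P$ is routable in $T$ with congestion $\lesssim D/L$. It is thus routable in $\Gamma$ with congestion $\lesssim qD/L=\lambda^{-3}$, which proves (b). □

**Selecting the pairs.** Choose the sets $\mathcal A_P$ by Lemma 5. Independently, sample each path $P$ with probability $px_P$, and let $\mathcal R$ be the sample. We use three sets of sites:

* $\mathcal A$ consists of the retained sites of all sampled paths;
* $\mathcal A_{-P}=\mathcal A\setminus\mathcal A_P$;
* $\mathcal A^0$ consists of the end sites of all sampled paths.

Put $\theta=1/16$ and $\gamma=1/256$. A site $a\in\mathcal A_P$ is *clean* if $\chi(\mathcal A_{-P},a)\le\gamma/8$. We *select* a sampled path if both its end sites are clean and no other path of its pair is sampled. All these quantities can be computed in polynomial time.

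Given that $P$ is sampled, $\mathbb E\chi(\mathcal A_{-P},a)\lesssim p$ for each end site $a$, by locality. Markov's inequality gives
$$\Pr[P\text{ is selected}]\ge px_P/2.\tag{9}$$

### 3.2 Analysis

We show that with high probability all the selected pairs are routable. We first need a concentration bound for cuts.

**Lemma 6** *Let $Y_1,Y_2,\dots$ be a finite adapted sequence of random nonnegatively weighted graphs on $V$, with $Y_i(S)\le\epsilon\Gamma(S)$ for all nodes $S$ of $T$. Let $\mathbb E_{i-1}$ denote expectation given the past. With probability at least $1-N^{-2}$,*
$$\sum_iY_i\le2\sum_i\mathbb E_{i-1}Y_i+p^2\Gamma .$$

**Proof:** Let $\mathcal L$ be the Laplacian of the capacitated tree $T$. Let $\mathcal L_i$ be the Laplacian of $Y_i$, viewed as a graph on the nodes of $T$. Cauchy–Schwarz along tree paths gives $\mathcal L_i\preceq2D\epsilon\mathcal L$.

On the space orthogonal to the constants, the matrix $X_i=\mathcal L^{-1/2}\mathcal L_i\mathcal L^{-1/2}/(2D\epsilon)$ has spectrum in $[0,1]$. Therefore $\log\mathbb E_{i-1}e^{X_i}\preceq2\mathbb E_{i-1}X_i$. By Lieb's inequality,
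$$\operatorname{tr}\exp\sum_{j\le i}(X_j-2\mathbb E_{j-1}X_j)$$
is a supermartingale. It starts at a value of at most $2N$. By Markov's inequality, with probability at least $1-N^{-2}$ the final sum has no eigenvalue above $\ln(2N^3)\le3\lambda$. In that case
$$\sum_i\mathcal L_i\preceq2\sum_i\mathbb E_{i-1}\mathcal L_i+6D\epsilon\lambda\,\mathcal L .$$

For any $A\subseteq V$, the maximum flow in $T$ from $A$ to $V\setminus A$ is at most $q\Gamma(A)$. So the indicator of $A$ extends to a $0/1$ function on the nodes of $T$ that cuts capacity at most $q\Gamma(A)$. Evaluate the quadratic forms at this function and use $6D\epsilon\lambda q=6\lambda^{-5}\le p^2$. □

**Bad events.** We classify groups and vertices as follows.

* A group $X$ is *hot* if $\sigma(\mathcal A,X)>\theta$, and *sealed* if $\sigma(\mathcal A^0,X)>\theta$.
* A vertex $u$ is *cool* if $\psi(\mathcal A,u)\le2\gamma$, and *live* if $\psi(\mathcal A^0,u)\le2\gamma$.

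Sealed groups are hot, and cool vertices are live. By the definition of $\psi$, the probe from a cool vertex meets a hot group with probability at most $2\gamma/\theta=1/8$. The same holds for live vertices and sealed groups.

We say that the bad event $\mathcal B_1$ occurs if the probe from some vertex ends at a non-live vertex with probability above $1/8$. The bad event $\mathcal B_2$ occurs if one of the following fails, with the implied factors given by the next proof:
$$\sum_{P\in\mathcal R}r_PY_P\lesssim p\Gamma,\qquad\sum_{P\in\mathcal R}r_PZ_P\lesssim p^2\Gamma,\qquad\sum_{a\in\mathcal A\text{ not clean}}r_a[a]\lesssim p^2\Gamma.\tag{10}$$

**Lemma 7** $\Pr[\mathcal B_1\cup\mathcal B_2]\le5N^{-2}$.

**Proof:** Fix $u$. The quantity $\sum_v\psi(\mathcal A^0,v)\nu_u(v)$ is a sum of independent contributions of paths. By locality its mean is $\lesssim p$. Each contribution is $\lesssim1/U$, because $\nu_u(v)\le2\deg(v)/U$. By the Chernoff bound the sum exceeds $\gamma/4$ with probability at most $N^{-3}$. When it does not, the non-live vertices have $\nu_u$-measure at most $1/8$. Thus $\Pr[\mathcal B_1]\le N^{-2}$.

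Now reveal the retained sites and the sampling decision of one path at a time, in a fixed order. The first two bounds in (10) follow from (6) and Lemmas 5 and 6.

An unclean site of $P$ receives $\chi$-influence above $\gamma/16$ either from the sampled paths before $P$ or from those after it. For a sampled $P$, let $Q_P$ be the sum of $r_P[a]$ over its retained sites of the first kind. For other paths let $Q_P=0$. This sequence is adapted, and $Q_P\le Y_P$. Its conditional expectations sum to at most
$$\frac{16p}\gamma\sum_{a}w_a\,\chi(\mathcal A,a)[a]\le\frac{16p}\gamma\sum_{P\in\mathcal R}r_PY_P,$$
where we used the last term in the definition of $I$. Lemma 6 and the first bound in (10) give $\sum_PQ_P\lesssim p^2\Gamma$. Sites of the second kind are handled by reversing the order. We have applied Lemma 6 four times. □

From now on, fix an outcome in which neither bad event occurs.

**The routes.** A group $X$ is *closed to $P$* if $\sigma(\mathcal A_{-P},X)>\theta$, and *open to $P$* otherwise. Let $a$ be a clean site of $P$. By the definition of $\chi$, the groups containing its ports are open to $P$. Moreover, each of the following fails for the probe from $u_a$ with probability at most $1/8$:

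1. it meets only groups open to $P$;
2. its end $v$ satisfies $\psi(\mathcal A_{-P},v)\le\gamma$;
3. its end is live.

An *escape* from $a$ is a probe conditioned on all three events. The conditioning at most doubles any probability.

A *jump* from a clean site $a$ to a clean site $a'$ consists of an escape from $a$, a *connecting walk* to be chosen later, and an independent escape from $a'$ traversed backwards. A selected path $P$ receives the following random route.

* With probability $1-p$, visit its clean retained sites in order. Between two successive ones, use the edge of $P$ if they are adjacent on $P$, and a jump otherwise.
* With probability $p$, make a single jump between its end sites.

The second option leaves a little unused capacity along $P$, away from its ends.

The *local load* of a group is its load in the sense of Corollary 2, ignoring the connecting walks.

**Lemma 8** *The local load of a group is at most 1. It is at most $1-p/2$ if the group is not sealed, and at most $1/2$ if it is not hot.*

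**Proof:** A path contributes nothing to a group closed to it. Each site has at most two escapes, so $P$ contributes at most $4\sigma(\mathcal A_P,X)$ to $X$. This proves the claim for groups that are not hot.

If $X$ is open to two selected paths $P,P'$, then $\sigma(\mathcal A,X)\le\sigma(\mathcal A_{-P},X)+\sigma(\mathcal A_{-P'},X)\le2\theta$. The local load is then at most $1/2$.

Otherwise at most one path contributes, and it contributes at most 1. If $X$ is not sealed, its contribution is at most $(1-p)+2p\,\sigma(\mathcal A^0,X)\le1-p/2$. □

**The connecting walks.** Let $J_P$ be the graph in which $vv'$ has weight equal to the expected number of jumps of $P$ whose escapes end at $v$ and $v'$. It remains to route the demand graph $J=\sum_Pr_PJ_P$, where the sum is over selected paths.

**Lemma 9** *The graph $J$ is supported on live vertices, and $J\lesssim p^2\Gamma$. If $v$ is not cool, then $J(\{v\})\le p^3\deg(v)$.*

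**Proof:** Escapes end at live vertices. A jump from $a$ to $a'$ contributes at most $4[u_a,u_{a'}]$. Apply the triangle inequality along the retained sites from $a$ to $a'$. In the first routing option, every step is a skip or an edge port of an unclean site. Hence
$$J_P\le4\Big(Z_P+(1-p)\sum_{a\in\mathcal A_P\text{ not clean}}[a]+pY_P\Big)\le4(Z_P+Y_P).$$
The first inequality and (10) give $J\lesssim p^2\Gamma$.

If escapes of two different paths can end at $v$, condition 2 gives $\psi(\mathcal A,v)\le2\gamma$, so $v$ is cool. At any other vertex at most one path contributes. Since $\{v\}$ is a node of $T$, Lemma 5(a) gives $J(\{v\})\le4\epsilon\deg(v)\le p^3\deg(v)$. □

Let $\Gamma_1$ consist of the edges in no hot group, and $\Gamma_0$ of the edges in no sealed group. Let $H$ have capacity 1 on $\Gamma_1$, capacity $p$ on the rest of $\Gamma_0$, and capacity 0 elsewhere. Although $H$ may be disconnected, it supports $J$ on every cut almost as well as $\Gamma$ does.

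**Lemma 10** $J\lesssim p^2H$.

**Proof:** Fix $f:V\to\{0,1\}$. Among the $0/1$ functions that agree with $f$ on the live vertices, let $g$ minimize $\Gamma(g)$. Let $h(u)$ be a majority value of $g$ under $\nu_u$. Two independent samples from distributions with different majority values disagree with probability at least $1/2$. Therefore
$$|h(u)-h(u')|\le2[u,u'](g).\tag{11}$$

Let $V_0$ be the set of live vertices at which $h\ne f$, and $V_1$ the set of cool vertices at which $h\ne f$. For $u\in V_0$, the probe ends at a vertex $v$ with $g(v)\ne f(u)$ with probability at least $1/2$. It ends at a non-live vertex or meets a sealed group with probability at most $1/4$. So with probability at least $1/4$ it uses an edge of $\Gamma_0$ cut by $f$. The same argument applies to $V_1$ and $\Gamma_1$. By (4),
$$\operatorname{vol}(V_0)\le8t\,\Gamma_0(f),\qquad\operatorname{vol}(V_1)\le8t\,\Gamma_1(f).\tag{12}$$

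We next count the edges cut by $h$. An edge that lies in a hot group, or has an end that is not cool, satisfies $I(\mathcal A,e)\ge2\gamma$. By (11) and (10), the number of such edges cut by $h$ is at most
$$\frac1\gamma\sum_eI(\mathcal A,e)[e](g)=\frac1\gamma\sum_{P\in\mathcal R}r_PY_P(g)\lesssim p\,\Gamma(g).$$
Every other edge cut by $h$ is an edge of $\Gamma_1$ cut by $f$, or has an end in $V_1$. Thus
$$\Gamma(h)\lesssim\Gamma_1(f)+p\,\Gamma(g).\tag{13}$$

Changing $h$ on $V_0$ makes it agree with $f$ on all live vertices. The minimality of $g$, together with (12) and (13), gives
$$\Gamma(g)\le\Gamma(h)+\operatorname{vol}(V_0)\lesssim\Gamma_0(f)+p\,\Gamma(g).$$
Since $p\le\lambda^{-1/2}$, the last term can be absorbed into the left side. Hence $\Gamma(g)\lesssim\Gamma_0(f)$, and (13) becomes
$$\Gamma(h)\lesssim\Gamma_1(f)+p\Gamma_0(f)\le2H(f).$$

Finally, Lemma 9 and (12) give
$$J(f)\le J(h)+\sum_{v\in V_0}J(\{v\})\lesssim p^2\Gamma(h)+p^2\operatorname{vol}(V_1)+p^3\operatorname{vol}(V_0)\lesssim p^2H(f).\qquad\square$$

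### 3.3 Putting it Together

**Proof of Theorem 1:** Consider an expanding instance in which neither bad event occurs. By Lemma 10 and the flow-cut theorem, $J$ can be routed in $H$ with congestion
$$\lesssim p^2\lambda=(\log\lambda)^{-2c_1}.$$
Choose $c_1$ so that this congestion is at most $1/(6B)$, and draw the connecting walks from this flow.

A group has at most $3B$ edges. The connecting walks therefore add at most $1/2$ to the load of any group, at most $p/2$ to a hot group, and nothing to a sealed group. By Lemma 8 every group has load at most 1. By Corollary 2 the selected pairs are routable in $G$.

The algorithm tests the selected set by linear programming, and returns nothing for this instance if the set is not routable. Let $v\ge1$ be the value of the instance. By (9), the expected selected demand is at least $pv/2$. The total sampled demand has second moment at most $v^2+v$. By Cauchy–Schwarz and Lemma 7, the bad events cost at most $4v/N\le pv/4$ in expectation. So we route expected demand at least $pv/4$.

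Section 2.3 gives at least as much for an instance with only internal paths. The instances of Lemma 4 are vertex-disjoint, so their routings can be combined. The expected total demand is $\Omega(pF)$. Since $\lambda=O(\log F\log\log F)$, we have $1/p\le\sqrt{\log F}\,(\log\log F)^{O(1)}$. □

**Proof of Corollary 1:** Discard disconnected pairs, so that each remaining pair is routable on its own. Let $\rho_i$ be the profits and $\rho$ their maximum, and solve the relaxation with these profits. Pairs with $\rho_i<\rho/(4k)$ contribute at most a quarter of its value. Pairs with $r_i\le1/k$ can all be routed together.

For the remaining pairs, $\rho_i/r_i$ lies between $\rho/(4k)$ and $k\rho$. Divide them into $O(\log k)$ classes in which this ratio varies by at most a factor of 2. Apply Theorem 1 to the fractional solution restricted to each class, and return the most profitable of all the solutions found. □
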